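# Cooperative Relaying Without Sensing: The Exact Open-Loop Stability Region, and the Feedback Region for Light Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ sources with Bernoulli arrivals that share a time-division channel, a half-duplex relay, and a destination with multi-packet reception (MPR). The relay does not sense the channel before it transmits. We first study open-loop policies, which choose the slot owners and the relay's actions independently of the traffic and send dummy packets from empty relaying queues. For every $M$ and all time shares, we determine the stability region of this class up to its boundary. It is attained with long frames in which the relay spaces its transmissions as evenly as possible, and it can be considerably larger than the region of random access. We then allow complete feedback on past slots. If a packet always leaves its source when the relay listens, we obtain the region in closed form under an explicit light-load condition. With identical channels, free time shares and $M\ge7$, the load condition is not needed. As a consequence, a user who shares a collision channel with an uncooperative queue of rate $\lambda<1/2$, under ternary feedback, has optimal throughput $1-2\lambda$ if and only if $\lambda\le(2-\sqrt2)/4$.

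## I. Introduction

A relay can forward packets without a channel of its own by using the slots that bursty sources leave idle [1]. To find these slots it normally senses the channel, which takes time and energy. It is therefore important to know how much traffic a network can carry without sensing.

Salman, El-Keyi, Nafie and Hasna [2] studied this question for a shared relay and an MPR destination. In their decision-based cooperative (DBC) scheme, the relay chooses between listening and transmitting by an independent coin toss in each slot. Using a dominant system with dummy packets [3], they derived an inner bound on the stability region, which they evaluated through a non-convex program. For one source, they also gave a sufficient condition for DBC to match their sensing-based scheme. Independent access without sensing has also been analyzed for cognitive radio [4]. These results concern particular protocols and do not limit what other protocols could achieve.

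Feedback offers a second way to avoid collisions. In [5], a secondary user backs off after a failed primary transmission. The closest work on the optimal use of feedback is that of Stahlbuhk, Shrader and Modiano [6]. They considered one adaptive user and one hidden queue of rate $\lambda$ on a collision channel. Their lower bound on the throughput is $1-2\lambda$ for $\lambda\le1/3$, and they report a gap to their upper bound even for small $\lambda$.

Evenly spaced sequences are known to be optimal in open-loop queueing control when the cost is multimodular, as convex holding costs are [7], [8]. The relay, however, wants to maximize the probability that a queue is *empty*. This criterion is not a convex cost, and for such criteria regularity can be harmful [9]. A different argument is needed.

Our contributions are the following.

- We determine the stability region over all open-loop policies, with any slot order and any correlation in time (Theorem 1). Each source enters through an explicit one-dimensional supremum.
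- We prove that evenly spaced interference leaves a source idle most often (Lemma 1). We also reduce an arbitrary slot order to the case of one source that owns every slot (Lemma 2).
- For light sources whose packets are always received when the relay listens, we determine the region over all feedback policies (Theorem 2). This closes the gap of [6] for $\lambda\le(2-\sqrt2)/4$, and we show that $1-2\lambda$ stops being optimal at exactly that point.

Section II gives the model. Sections III and IV treat open-loop and feedback policies. Section V presents numerical results, Section VI compares with sensing, and Section VII concludes.

## II. System Model

We use the network of [2]. All queues start empty. Source $i$ receives a packet at the start of each slot with probability $\lambda_i\in(0,1)$, independently of everything else. Each slot is owned by one source. The slot is *busy* if its owner has a packet, which it then sends, and *idle* otherwise. The relay keeps one queue for each source, and in each slot it either listens or transmits.

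Channel outcomes are i.i.d. over slots. In the notation of [2], the probabilities in a slot of source $i$ are as follows.

- *Busy slot, relay listens.* The packet joins the relay with probability $T_i=(1-f_{s_id})f_{s_ir}$. It leaves the source with probability $a_i=f_{s_id}+T_i$.
- *Busy slot, relay transmits.* The source's packet is delivered with probability $b_i=g^r_{s_id}$, and the relay's with probability $g_i=g^{s_i}_{rd}$.
- *Idle slot, relay transmits.* The relay's packet is delivered with probability $f=f_{rd}>0$.

We assume $0\le b_i<a_i$ and $g_i\le f$, and put
$$\rho_i=\frac{\lambda_i}{a_i},\qquad q_i=1-\frac{b_i}{a_i},\qquad v_i=\frac{g_i+(1-q_i)T_i}{q_i}.$$

A policy selects, for each slot, the owner, the relay's action and the relaying queue to be served. If that queue is empty, a dummy packet is sent.

An *open-loop* policy makes these choices independently of the arrivals and channels. The dominant DBC system of [2] is an example. A *feedback* policy may also use the busy or idle status and the decoding outcomes of all earlier slots.

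A policy has *shares* $\mathbf w$ if the expected fraction of slots owned by source $i$ tends to $w_i$. The network is *stable* if the queue length distributions are tight. We say that a region *is given by* some strict inequalities if they are sufficient for stability under some policy in the class, and their non-strict versions are necessary. For irrational $\mathbf w$, sufficiency is meant with shares arbitrarily close to $\mathbf w$.

Fix a source and drop its index. Among the first $N$ slots, let $x,y,z,\ell$ be the expected numbers of its busy-listen, busy-transmit, idle-transmit and idle-listen slots. Let $n$ be their sum and $Q_N$ the final backlog. Define the *spare time* $S$ and its *value* $U$ by
$$S=\ell+z+qy,\qquad U=fz+vqy .$$
Conservation of packets gives $ax+by=\lambda N-\mathbb EQ_N$, so
$$S=n-\rho N+\mathbb EQ_N/a, \tag{1}$$
$$fz+gy-Tx=U-T\rho N+T\,\mathbb EQ_N/a. \tag{2}$$
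The left side of (2) is the service offered to the relay minus its input. With $h=y+z$ transmitting slots and $I=\ell+z$ idle slots, we also have
$$U=fh-c\,(S-I),\qquad c=f/q-v. \tag{3}$$

Queue lengths at time $N$ are at most $N$, so stability makes their means $o(N)$. By (1) and (2), every stable policy therefore satisfies
$$\rho_i\le w_i\ \text{ for all } i,\qquad \sum_iT_i\rho_i\le\liminf_{N\to\infty}\frac1N\sum_iU_i. \tag{4}$$

## III. Open-Loop Cooperative Scheme

We measure a source's backlog in units of work. Give each packet an independent geometric number of units, with values in $\{1,2,\dots\}$ and mean $1/a$. A listening slot removes one unit, and a transmitting slot removes one with probability $1-q$. By memorylessness, this reproduces the departure probabilities $a$ and $b$.

In its own slots, the source's work thus obeys
$$W_t=(W_{t-1}+Y_t-1+u_t\beta_t)^+ . \tag{5}$$
Here $u_t=1$ if the relay transmits and $u_t=0$ otherwise. The $\beta_t$ are i.i.d. Bernoulli($q$), and the $Y_t$ are i.i.d. with $\mathbb P(Y>k)=\lambda(1-a)^k$ for $k\ge0$. Also, $\mathbb EW_t=\mathbb EQ_t/a$.

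Let $\bar\theta=\min\{1,(1-\rho)/q\}$. For rational $\theta\in[0,\bar\theta)$, the *regular pattern* is
$$u_t=\lfloor\theta t\rfloor-\lfloor\theta(t-1)\rfloor .$$
If $\varphi$ is the fractional part of $\theta t$, the $j$ slots ending at $t$ contain $\lceil\theta j-\varphi\rceil$ ones. Unrolling (5), the steady-state fraction of slots with $W_t=0$ is
$$F(\theta)=\int_0^1\mathbb P\Big(\sum_{k=1}^jY_k+\sum_{k=1}^{\lceil\theta j-\varphi\rceil}\beta_k\le j\ \text{ for all }j\ge1\Big)\,d\varphi. \tag{6}$$
The integrand is a step function, and its integral is the average over one period. The fraction of idle slots is $(1-\lambda)F(\theta)$. By (3), the value per unit of spare time is
$$e_\theta=\frac{f\theta-c\,[\,1-\rho-(1-\lambda)F(\theta)\,]}{1-\rho}.$$
We set
$$e=\sup\{e_\theta:\ \theta\in[0,\bar\theta)\cap\mathbb Q\}.$$

**Theorem 1.** *For every $M$, the stability region of open-loop policies with shares $\mathbf w$ is given by*
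$$\rho_i<w_i\ \text{ for all } i,\qquad \sum_iT_i\rho_i<\sum_iE_i, \tag{7}$$
*where, with $\lambda_i/0=\infty$,*
$$E_i=\begin{cases}(w_i-\rho_i)\,e_i, & v_i<f,\\[2pt] f(w_i-\rho_i)+(v_i-f)\min\{w_i-\rho_i,\ q_i\lambda_i/b_i\}, & v_i\ge f.\end{cases}$$

The number $e_i$ does not depend on $\mathbf w$. Hence, if all $v_i<f$, optimizing the shares gives the region
$$\sum_i\rho_i<1,\qquad \sum_iT_i\rho_i<\Big(1-\sum_i\rho_i\Big)\max_ie_i .$$

*Proof of Theorem 1.* Necessity rests on two lemmas.

**Lemma 1.** *For rational $\theta\in[0,\bar\theta)$ and $\varepsilon>0$, there is a constant $K$ with the following property. For every $n$ and every binary word $u_1\dots u_n$ with at least $\theta n$ ones, the process (5) with $W_0=0$ satisfies*
$$\sum_{t=1}^n\mathbb P(W_t=0)\le n\,(F(\theta)+\varepsilon)+K\,\mathbb EW_n .$$

*Proof.* See Appendix A.

**Lemma 2.** *Let $v<f$ and $\varepsilon>0$. There is a constant $K$ such that, for every open-loop policy and every $N$,*
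$$U\le eS+\varepsilon N+K(1+\mathbb EW_N).$$

*Proof.* See Appendix B.

If $v\ge f$, then $qy\le S$ and $by\le\lambda N$ give, under any policy,
$$U\le fS+(v-f)\min\{S,\ q\lambda N/b\}. \tag{8}$$
Necessity now follows from (1), (4), (8) and Lemma 2.

For sufficiency, we may take $\mathbf w$ rational, since $E_i$ is continuous in $w_i$. Use frames of $L$ slots in which source $i$ owns one block of $w_iL$ consecutive slots. We show that each source can be kept stable with a steady-state value per frame of at least $(E_i-\varepsilon)L$, for large $L$. By (1), its spare time per frame is $S=(w-\rho)L$.

*Case $v<f$.* Choose $\theta$ with $e_\theta$ close to $e$. Put $\omega=(w-\rho)/(1-\rho)$ and $d=1-\rho-q\theta>0$. The relay follows the regular pattern in the last $\lfloor\omega L\rfloor$ slots of the block, called the *window*, and listens in the rest of the block.

Consider the net input, that is, arriving work minus offered service. Its mean over a window is $-d\omega L+O(1)$. Its mean between two windows is
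$$\rho(1-\omega)L-(w-\omega)L+O(1)=O(1).$$
Hence the source is stable for large $L$. Going backwards from the start of a window, one meets the listening slots before the other sources' slots. The mean partial sums over this stretch are therefore at most $O(1)$.

Fix $\delta>0$, and let $t$ lie at least $\delta L$ slots into a window. For $j\ge\delta L$, a fixed positive fraction of the $j$ slots ending at $t$ belong to windows. Their net input thus has mean at most $-d'j$, with $d'>0$ independent of $L$. By the Chernoff bound, the probability that any of these sums is positive tends to zero as $L\to\infty$.

The sums with $j<\delta L$ are those appearing in (6). So $\mathbb P(W_t=0)$ is at least the corresponding integrand of (6), minus $o(1)$. Since $\delta$ is arbitrary, $I\ge(1-\lambda)F(\theta)\omega L-o(L)$. As $c>0$, (3) gives $U\ge(w-\rho)e_\theta L-o(L)$.

*Case $v\ge f$, $\lambda<bw$.* The relay transmits throughout the block. The source is stable, $\ell=0$ and $y=\lambda L/b$. Hence $U=EL$.

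*Case $v\ge f$, $\lambda\ge bw$.* Here $E=v(w-\rho)$. The relay transmits in $h$ slots of the block, where $h$ is the largest integer with $qh<S$. The source is stable, and $(1-q)z\le S-qh\le1$. Since $vq-f\le1-q$,
$$U=vqh-(vq-f)z\ge EL-O(1).$$

It remains to stabilize the relay. By (2) and (7), its mean offered service exceeds its mean input. Let it select queue $j$ independently with probability $p_j$, chosen so that the same holds for each queue. Because of the dummy packets, the inputs and service opportunities do not depend on the relay's backlog. After an almost surely finite time they coincide with a sequence that is stationary and ergodic over frames. Loynes' theorem [10] gives stability. ∎

## IV. Feedback-Based Cooperative Scheme

We now consider sources with $a=1$, as is the case when the source-relay link is reliable. The *greedy rule* makes the relay transmit unless the source's packet failed in the preceding slot. This is the back-off rule of [5], [6] with access probability one.

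For a source with $v<f$, call a rate $\lambda$ *light* if
$$\lambda<\tfrac12\quad\text{and}\quad f(1-2\lambda)^2\ge4q(f-v)\lambda(1-\lambda). \tag{9}$$
Since $q(f-v)\le f$, every $\lambda\le\lambda_0=(2-\sqrt2)/4\approx0.146$ is light. Put
$$\hat e(\lambda)=f-(f-v)\frac{q\lambda}{1-\lambda}.$$

**Theorem 2.**

*(a) Suppose that every source with $v_i<f$ has $a_i=1$ and a light rate. The stability region of feedback policies with shares $\mathbf w$ is given by (7), with $\hat e_i(\lambda_i)$ in place of $e_i$.*

*(b) Suppose that $M\ge7$ sources have identical channels, with $a=1$ and $v<f$, and arbitrary rates. The stability region of feedback policies with free shares is given by*
$$\sum_i\lambda_i<1,\qquad T\sum_i\lambda_i<\Big(1-\sum_i\lambda_i\Big)\,\hat e\big(\min_i\lambda_i\big).$$

*(c) Suppose that one source with $a=1$ and $v<f$ owns every slot, and that $\lambda<1/2$ is not light. Then some feedback policy keeps the source stable and has $\lim U/N>(1-\lambda)\hat e(\lambda)$.*

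*Proof of Theorem 2.* The converse uses the following bound.

**Lemma 3.** *Let $a=1$ and $v<f$, and let $\lambda'\in(0,\lambda]$ be light. There is a constant $K$ such that $U\le\hat e(\lambda')S+K$ for every feedback policy and every $N$. If $v=0$, then also $U\le\hat e(\lambda')(1-\lambda')N+K$.*

*Proof.* See Appendix C.

(a) Necessity follows from (1), (4), (8) and Lemma 3 with $\lambda'=\lambda$.

For sufficiency, use the frames of Theorem 1 and treat the sources with $v\ge f$ as before. In the block of any other source, the relay listens until it has seen an idle slot and then follows the greedy rule. The backlog at frame boundaries is a Markov chain with bounded jumps. Its drift is $(\lambda-w)L<0$ above level $L$, so it is positive recurrent.

In each frame $\ell\le1$. The greedy phase has expected length at most $z+y+qy\le S+y$. It starts with an empty queue, and each packet meets at most one relay transmission. Hence $y\le\lambda(S+y)$, and
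$$U=fS-f\ell-(f-v)qy\ge\hat e(\lambda)S-f .$$
This bound does not use (9). For large $L$, the relay is stabilized as in Theorem 1.

(b) Stability requires $\sum_i\lambda_i\le1$, so $\lambda'=\min_i\lambda_i\le1/7<\lambda_0$. Apply Lemma 3 with this $\lambda'$ to every source, and use $\sum_iS_i=(1-\sum_i\lambda_i)N+o(N)$. This proves necessity. For sufficiency, give almost all the spare time to a lightest source and use the scheme of (a) in its block. The relay listens in the other blocks.

(c) Let the relay always listen after a failure, and call every other slot a *probe*. Each packet takes at most two slots, so the source is stable, and each packet uses exactly one busy probe. If $x'$ is the expected number of busy probes in which the relay listens, then
$$U=(1-\lambda)\hat e(\lambda)N+q(f-v)x'-f\ell+o(N). \tag{10}$$

Consider the histories in which, since the last idle slot, the source's packet has failed in every probe. Along these histories, the backlog at successive probes is a walk from $1$ with steps $\mathrm{Bin}(2,\lambda)-1$. It reaches $0$ almost surely. By the ballot theorem, it first does so at step $k$ with probability
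$$\frac1k\binom{2k}{k-1}\lambda^{k-1}(1-\lambda)^{k+1}.$$
The $k$th root of its survival probability therefore tends to $4\lambda(1-\lambda)$.

Let $p_k$ be the conditional probability that the probe following $k$ such failures is idle. The survival probabilities are products of the factors $1-p_k$, so $\inf_kp_k\le(1-2\lambda)^2$. Since (9) fails, some $k$ satisfies $fp_k<q(f-v)(1-p_k)$. Let the relay listen in that probe and transmit in all others. This history has positive frequency, so $q(f-v)x'-f\ell$ in (10) grows linearly in $N$. ∎

The two-user model of [6] is the case $M=1$, $a=f=q=1$ and $T=g=v=0$. The throughput of the adaptive user is $\limsup U/N$. Ternary feedback, together with that user's own action, reveals whether each past slot was busy. The second bound of Lemma 3, the greedy rule in (10), and Theorem 2(c) give the following.

**Corollary 1.** *In the two-user model of [6], the optimal throughput equals $1-2\lambda$ for $0<\lambda\le(2-\sqrt2)/4$. It is strictly larger than $1-2\lambda$ for $(2-\sqrt2)/4<\lambda<1/2$.*

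## V. Numerical Results

When $b=0$, the pattern with $\theta=1-1/m$ and $m\rho<1$ can be evaluated directly. Its listening slots are idle with probability $1-m\rho$. For $1\le j<m$, such a slot is idle exactly when the slot $j$ steps earlier was idle and nothing has arrived since. The fraction of idle transmitting slots is therefore
$$z_m=\frac{1-m\rho}{m}\sum_{j=1}^{m-1}(1-\lambda)^{-j},\qquad\text{and}\qquad e\ge\frac{fz_m}{1-\rho}. \tag{11}$$

Take a collision channel ($b=g=0$) with $f_{sd}=1/2$ and $f_{sr}=f_{rd}=1$, and let each source have rate $R/M$. Under DBC with transmission probability $\alpha$, a source of share $w$ offers the relay the rate
$$\alpha\Big(w-\frac{\lambda}{1-\alpha}\Big)\le(\sqrt w-\sqrt\lambda)^2,$$
with equality for the best $\alpha$. Equal shares thus support $R<6-4\sqrt2$. The right side is convex in $w$, so the best shares give all the spare time to one source. They support $R<(3/2+\sqrt{2/M})^{-1}$.

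The table lists the maximum total load. The open-loop entries use (11) with $m=2,2,5,17$.

| $M$ | DBC, equal shares | DBC, best shares | Open loop, equal shares | Feedback | Sensing |
|---|---|---|---|---|---|
| 1 | 0.343 | 0.343 | ≥ 0.381 | ≥ 0.400 | 0.667 |
| 2 | 0.343 | 0.400 | ≥ 0.474 | ≥ 0.552 | 0.667 |
| 10 | 0.343 | 0.514 | ≥ 0.583 | 0.650 | 0.667 |
| 100 | 0.343 | 0.609 | ≥ 0.640 | 0.665 | 0.667 |

## VI. Sensing at the Relay versus Scheduling

The bound (8) also holds for a relay that senses. Sensing is therefore of no use in the slots of a source with $v\ge f$. This inequality is equivalent to $f-g\le b(T+f)/a$, the first of the two conditions in [2, Theorem 1].

If $v<f$, every policy has $U\le fS$. A sensing relay attains equality by transmitting exactly in the idle slots. An open-loop relay thus loses $f-e$ per unit of spare time.

This loss vanishes as the source becomes light. If $\lambda<b$, letting $\theta\to1$ gives $\ell\to0$ and $y\le\lambda/b$ per slot. Hence
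$$f-e\le\frac{(f-v)q\lambda}{b(1-\rho)}=O(\lambda).$$
If $b=0$, then (11) with $m\approx\rho^{-1/2}$ gives $f-e=O(\sqrt\lambda)$. So when the load is divided among many light sources, slot ordering can replace sensing even without MPR. DBC with equal shares does not have this property, as the table shows.

## VII. Conclusion

We have determined the stability region of a shared relay under all open-loop policies with dummy packets. We have also determined it under all feedback policies for light sources with $a=1$. Outside the cases covered by Theorem 2, the feedback region remains open. Our schemes approach the boundary with long frames, and we have not optimized their delay.

## Appendix A: Proof of Lemma 1

We put a price on unused service and show that optimal decisions are monotone in the law of the work. We then choose the price so that the regular pattern is optimal.

The order used below is the classical reversed hazard rate order [11]. The summation by parts in Step 2 is in the spirit of Quah and Strulovici [12]. The link between threshold rules and regular words is also used in [13].

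**Step 1: States and their order.** Fix $\eta\in(0,1)$. Let $\xi=Y-1-\Gamma$, where $\Gamma$ is independent of $Y$ and $\mathbb P(\Gamma\ge k)=\eta^k$ for $k\ge0$. The distribution function of $\xi$ is $\Phi(k)=\mathbb E\,\eta^{(Y-1-k)^+}$. It is positive and satisfies $\Phi(k-1)\ge\eta\Phi(k)$. It is also log-concave, as the convolution of two log-concave sequences: the distribution function of $Y$ and the mass function of $-1-\Gamma$.

A *state* is the distribution function $G$ of $X=\xi+Z$, where $Z\ge0$ is integer valued, integrable and independent of $\xi$. Every state satisfies
$$G(-1)\ge\eta G(0)>0,\qquad \mathbb EX^-\le\mathbb E\xi^-. \tag{12}$$
Let $G\mathsf A$ be the law of $X+\beta$ and $G\mathsf R$ the law of $X^++\xi$, with fresh $\beta$ and $\xi$:
$$G\mathsf A(k)=(1-q)G(k)+qG(k-1),\qquad G\mathsf R(k)=\sum_{j\ge0}G(j)\,\mathbb P(\xi=k-j).$$
Words in $\mathsf A,\mathsf R$ act from left to right. A listening slot is $\mathsf R$ and a transmitting slot is $\mathsf{AR}$. We enlarge the problem by allowing all words.

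Write $G\preceq\tilde G$ if $\tilde G/G$ is nondecreasing. The letter $\mathsf A$ preserves this order, because the new ratio at $k$ is an average of the old ratios at $k-1$ and $k$.

The letter $\mathsf R$ preserves it too. Expanding $\tilde G/G$ on $\{0,1,\dots\}$ into its increments shows that $\tilde X^+$ is distributed as a mixture of the variables $\max\{X^+,j\}$, $j\ge0$. For $k<k'$, put $\mu=G\mathsf R(k)/G\mathsf R(k')$ and
$$\chi(j)=\Phi(k'-j)\Big(\frac{\Phi(k-j)}{\Phi(k'-j)}-\mu\Big).$$
Then $\mathbb E\chi(X^+)=0$. By log-concavity, $\chi$ is nonnegative and nonincreasing on an initial segment, and negative afterwards. Hence $\mathbb E\chi(\max\{X^+,j\})\le0$ for every $j$. This gives $\tilde G\mathsf R(k)\le\mu\,\tilde G\mathsf R(k')$, as required.

Finally, the law of $X^++\beta$ is obtained from that of $(X+\beta)^+$ by moving mass $qG(-1)$ from $0$ to $1$. The ratio of their distribution functions is thus nondecreasing on $\{0,1,\dots\}$. Adding $\xi$ as above gives
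$$G\mathsf{AR}\preceq G\mathsf{RA},\qquad G\mathsf{RA}-G\mathsf{AR}=qG(-1)\,[\Phi(\cdot-1)-\Phi]. \tag{13}$$

**Step 2: Comparison of two words.** Fix a discount $\gamma\in(0,1)$ and a price $C\ge0$. Put $r(G)=G(0)-C\,\mathbb EX^-$. Define the reward of a finite word by $J(G,\emptyset)=0$ and
$$J(G,\mathsf A\sigma)=J(G\mathsf A,\sigma),\qquad J(G,\mathsf R\sigma)=r(G)+\gamma J(G\mathsf R,\sigma).$$
It is affine in $G$.

Consider the words with prescribed numbers of each letter. Call $\sigma$ *earlier* than $\tau$ if each prefix of $\sigma$ has at least as many $\mathsf A$'s as the prefix of $\tau$ of the same length. Then $\tau$ is obtained from $\sigma$ by swaps $\mathsf{AR}\to\mathsf{RA}$, so $G\sigma\preceq G\tau$ by (13).

*Claim 1. Suppose that $G\preceq\tilde G$, that $\tau$ is optimal for $G$, and that $\sigma$ is earlier than $\tau$. Then $J(\tilde G,\tau)\ge J(\tilde G,\sigma)$.*

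Pass from $\sigma=\sigma_0$ to $\tau=\sigma_m$ by single swaps in the following order. Move the first $\mathsf R$ leftwards to its final position, then the second, and so on. Let $\pi$ be the prefix preceding swap $l$, and suppose that it contains $t$ letters $\mathsf R$. Put $H=G\pi$ and $\tilde H=\tilde G\pi$. We have
$$r(H)-r(H\mathsf A)=q\,[H(0)-(1+C)H(-1)].$$
Together with (13), this gives
$$\Delta_l(G):=J(G,\sigma_l)-J(G,\sigma_{l-1})=\gamma^tq\,[H(0)-c_lH(-1)],$$
where $c_l$ does not depend on $G$. Let $\kappa_l=\tilde H(-1)/H(-1)$. Since $H\preceq\tilde H$, we have $\tilde H(0)\ge\kappa_lH(0)$. Hence $\Delta_l(\tilde G)\ge\kappa_l\Delta_l(G)$.

The sequence $\kappa_l$ is nondecreasing, as the two possible cases show.

- If the next swap moves the same $\mathsf R$, the prefix loses a final $\mathsf A$. Then $\kappa_l$ is an average of the ratios at $-2$ and $-1$ for the shorter prefix, so $\kappa_l\le\kappa_{l+1}$.
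- If it moves a later $\mathsf R$, the new prefix begins with $\pi\mathsf R$. Since $\tilde H\ge\kappa_lH$ on $\{0,1,\dots\}$, we have $\tilde H\mathsf R\ge\kappa_lH\mathsf R$ everywhere. Further letters preserve this inequality.

With $\kappa_0=0$, summation by parts now proves the claim:
$$J(\tilde G,\tau)-J(\tilde G,\sigma)\ge\sum_l(\kappa_l-\kappa_{l-1})\,[J(G,\tau)-J(G,\sigma_{l-1})]\ge0 .$$

**Step 3: Monotonicity of optimal words.**

*Claim 2. For prescribed letter counts, each state $G$ has a latest optimal word $\sigma(G)$, meaning that every optimal word is earlier than it. If $G\preceq\tilde G$, then $\sigma(G)$ is earlier than $\sigma(\tilde G)$.*

We use induction on the length, and may assume that both letters occur. The candidates for $\sigma(G)$ are $\mathsf A\sigma(G\mathsf A)$ and $\mathsf R\sigma(G\mathsf R)$, with the remaining letter counts understood. For existence, it suffices to show that the first is earlier than the second.

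Take the shortest nonempty prefixes of the two words that have equal letter counts. The first prefix is earlier than the second, so it leads to a smaller state. The remaining suffixes are the latest optimal words for the states reached. By induction, the first suffix is earlier than the second. This proves existence.

Now let $G^s=(1-s)G+s\tilde G$, which increases with $s\in[0,1]$ in the order $\preceq$. The rewards are finitely many affine functions of $s$. So there are points $0=s_0<\dots<s_k=1$ such that the set of optimal words is constant on each $(s_j,s_{j+1})$, and these words are also optimal at both endpoints.

Take $s$ in such an interval. The word $\sigma(G^s)$ is optimal at $s_j$, so it is earlier than $\sigma(G^{s_j})$. By Claim 1, $\sigma(G^{s_j})$ is then optimal at $s$, and the two words coincide. This word is optimal at $s_{j+1}$, so it is earlier than $\sigma(G^{s_{j+1}})$. Chaining over $j$ proves the claim.

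Let $V(G)$ be the supremum of the reward over infinite words with infinitely many $\mathsf R$'s. Then
$$V(G)=\max\{V(G\mathsf A),\ r(G)+\gamma V(G\mathsf R)\}.$$
Let $D(G)$ be the first entry minus the second. By Claim 2, if $\sigma(G)$ begins with $\mathsf R$, so does $\sigma(\tilde G)$. Let the number of $\mathsf A$'s, and then the number of $\mathsf R$'s, tend to infinity. Since $r$ is bounded, we obtain
$$G\preceq\tilde G\ \text{ and }\ D(G)<0\quad\Longrightarrow\quad D(\tilde G)\le0. \tag{14}$$

**Step 4: The regular states.** Put $d_\eta=-\mathbb E\xi-q\theta>0$. For $0\le\varphi<1+\theta$, let $G_\varphi$ be the law of
$$X_\varphi=\sup_{j\ge1}\Big(\sum_{k=1}^j\xi_k+\sum_{k=1}^{m_j}\beta_k\Big),\qquad m_j=\lceil\theta j-\varphi\rceil .$$
This variable is integrable, because the drift is negative and the increments have exponential moments. As $\theta$ is rational, $\varphi\mapsto G_\varphi$ is a step function. The definition gives
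$$G_\varphi\mathsf R=G_{\varphi+\theta}\quad(\varphi<1),\qquad G_\varphi\mathsf A=G_{\varphi-1}\quad(\varphi\ge1). \tag{15}$$

We claim that $G_\varphi\preceq G_{\varphi'}$ for $\varphi>\varphi'$. Restrict the supremum to $j\le n$ and replace $m_n$ by $\lceil\theta n\rceil$. The resulting law is
$$\Phi\,\mathsf A^{m_n-m_{n-1}}\mathsf R\cdots\mathsf A^{m_2-m_1}\mathsf R\,\mathsf A^{m_1}.$$
Increasing $\varphi$ keeps the letter counts of this word and makes it earlier. The claim follows on letting $n\to\infty$.

By (15), the law of $X_{(\varphi+\theta)\bmod1}$ is that of $X_\varphi^++\xi+\beta\mathbf 1\{\varphi+\theta\ge1\}$ for $\varphi<1$. Taking means and integrating gives $\int_0^1\mathbb EX_\varphi^-\,d\varphi=d_\eta$. Thus
$$\int_0^1r(G_\varphi)\,d\varphi=F_\eta-Cd_\eta,\qquad F_\eta:=\int_0^1G_\varphi(0)\,d\varphi .$$
As $\eta\downarrow0$, the variables $\Gamma_k$ can be coupled to decrease to zero. Hence $F_\eta\downarrow F(\theta)$.

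**Step 5: Choice of the price.** Define two subsets of $[0,2/\eta]$:

- $\mathcal C_1$ is the set of prices for which $D(G_\varphi)\ge0$ for all $\varphi\ge1$.
- $\mathcal C_0$ is the set of prices for which $D(G_\varphi)\le0$ for all $\varphi<1$.

Both sets are closed, since $V$ is continuous in $C$. By (14) and Step 4, they cover the interval.

At $C=0$ it is optimal never to use $\mathsf A$, so $0\in\mathcal C_0$. At $C=2/\eta$, (12) gives $r<0$ in every state. Long runs of $\mathsf A$ make $r$ arbitrarily close to zero, so $V=0$ and $D>0$. Hence $2/\eta\in\mathcal C_1$.

By connectedness, some price $C_\gamma$ lies in both sets. For this price, (15) yields
$$V(G_\varphi)=r(G_\varphi)+\gamma V(G_{(\varphi+\theta)\bmod1}),\qquad 0\le\varphi<1 .$$
Integrating,
$$(1-\gamma)\int_0^1V(G_\varphi)\,d\varphi=F_\eta-C_\gamma d_\eta. \tag{16}$$

**Step 6: Removal of the discount.** If $G$ is the law of $\xi+Z$ and $C\le2/\eta$, then
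$$|V(G)-V(\Phi)|\le(2/\eta)\,\mathbb EZ. \tag{17}$$
To see this, run any fixed word from $\xi+k$ and from $\xi+k+1$ with the same randomness. Let $X_t$ be the lower path just before the $t$th letter $\mathsf R$. The paths differ by one until the first time $\nu$ with $X_\nu<0$, and then merge. Their rewards differ by
$$\mathbb E\sum_{t\le\nu}\gamma^{t-1}\big(\mathbf 1\{X_t=0\}-C\,\mathbf 1\{X_t<0\}\big).$$
Each $X_t$ contains a fresh $\xi$, so $\mathbb P(X_t=0,\ \nu\ge t)\le\mathbb P(\nu=t)/\eta$. The difference therefore lies in $[-C,1/\eta]$, and (17) follows.

Now take the word $u$ of the lemma. Put $W'_0=0$, $X_t=W'_{t-1}+\xi_t+u_t\beta_t$ and $W'_t=X_t^+$. Using $u$ for $n$ slots and then applying (17) gives
$$\sum_{t=1}^n\gamma^{t-1}\big[\mathbb P(W'_t=0)-C_\gamma\mathbb EX_t^-\big]\le(1-\gamma^n)V(\Phi)+\frac2\eta\,\mathbb EW'_n .$$
Let $\gamma\to1$ along a sequence on which $C_\gamma\to C$. By (16) and (17), $(1-\gamma^n)V(\Phi)\to n(F_\eta-Cd_\eta)$. Summing the recursion and using $\sum_tu_t\ge\theta n$ gives $\sum_t\mathbb EX_t^-\le nd_\eta+\mathbb EW'_n$. Hence
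$$\sum_{t=1}^n\mathbb P(W'_t=0)\le nF_\eta+\frac4\eta\,\mathbb EW'_n .$$
Finally, $W'_t\le W_t$ on every sample path. Choosing $\eta$ with $F_\eta\le F(\theta)+\varepsilon$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

We first show that $e\ge v$. Under the regular pattern, the steady-state frequencies satisfy $\ell+z+qy=1-\rho$ and $y+z=\theta$. Hence $\ell\le\min\{1-\theta,\ 1-\rho-q\theta\}$, which tends to zero as $\theta\uparrow\bar\theta$. The assertion follows from
$$(1-\rho)e_\theta=fz+vqy\ge v(1-\rho-\ell).$$

Next, suppose that the source owns all of $n$ slots and that the relay follows a fixed word with $h$ ones. Since $qh\le S=(1-\rho)n+\mathbb EW_n$, we have $h\le\bar\theta n+\mathbb EW_n/q$.

Fix a rational $\delta>0$. Let $\theta$ be the largest multiple of $\delta$ in $[0,\bar\theta)$ with $\theta n\le h$. Then $h\le(\theta+\delta)n+\mathbb EW_n/q$. Only finitely many values of $\theta$ can occur, so Lemma 1 gives a single constant $K_1$ with
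$$I=(1-\lambda)\sum_{t=0}^{n-1}\mathbb P(W_t=0)\le1+n(1-\lambda)F(\theta)+\delta n+K_1\mathbb EW_n .$$
Substitute these bounds in (3), and take $(f+c)\delta\le\varepsilon$. Since $S\ge(1-\rho)n$ and $e\ge0$,
$$U-eS\le\varepsilon n+K(1+\mathbb EW_n). \tag{18}$$

Now consider any open-loop policy, and condition on its choices. Divide the source's work into two counters, *plain* and *marked*. A slot is plain if the source owns it and the marked counter is zero before its arrival. Every other slot is marked. The arrival and the service in a slot are applied to the counter of the same name. The two counters add up to $W_t$.

The type of a slot is known before its pair $(Y,\beta)$ is drawn. We may therefore draw the pairs for plain and marked slots from two independent i.i.d. lists.

The marked list alone determines which slots are plain. Conditionally on that list, the plain counter follows (5) under a fixed word of length at most $N$. So (18) bounds the contribution of the plain slots to $U-eS$, and the final plain work is at most $W_N$.

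Every marked slot owned by the source is busy. It contributes $0$ to $U-eS$ if the relay listens, and $q(v-e)\le0$ if the relay transmits. Taking expectations proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Since $a=1$, work and packets coincide. Call a slot *blocked* if the relay transmits and $\beta_t=1$. Generate each arrival as the maximum of two independent indicators: an *ordinary* one of mean $\lambda'$, and a *forced* one of mean $1-(1-\lambda)/(1-\lambda')$.

Keep a plain counter, a marked counter and a flag, which is initially down. A slot is *eligible* if the source owns it, the marked counter is zero, and there is no forced arrival. There are three types of slot.

- A *probe* is an eligible slot with the flag down. Its arrival and departure are applied to the plain counter. If it is busy and blocked, the flag is raised.
- A *retry* is an eligible unblocked slot with the flag up. Its arrival is plain, one plain packet leaves, and the flag is lowered.
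- Every other slot is *marked*. Its arrival and its departure, if any, are applied to the marked counter.

The counters add up to the backlog, and all idle slots of the source are probes. The type of a slot does not depend on its ordinary indicator. We may thus draw the ordinary indicators of probes and retries from a separate i.i.d. list.

Condition on all randomness except that list. The action in a probe is then determined by which earlier probes were busy. Let $P$ be the plain count in a probe, after the arrival. In the first probe, and after an idle probe, $P$ is Bernoulli($\lambda'$). After a busy probe with count $P$, the next count is $P-1+\mathrm{Bin}(k,\lambda')$. Here $k=2$ if that probe was blocked, and $k=1$ otherwise.

We use standard properties of the likelihood ratio order $\le_{\rm lr}$ [11]. It implies stochastic order. It is preserved by conditioning on positivity and by adding an independent Bernoulli variable. Moreover, such an addition increases any variable with a log-concave mass function in this order.

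Let $P^*$ have the log-concave mass function
$$\mathbb P(P^*=m)=\frac{(1-2\lambda')^2}{\lambda'(1-\lambda')}\;m\Big(\frac{\lambda'}{1-\lambda'}\Big)^m,\qquad m\ge1 .$$
Direct convolution shows that $P^*-1+\mathrm{Bin}(2,\lambda')$ equals $0$ with probability $(1-2\lambda')^2$. It equals $m\ge1$ with probability $4\lambda'(1-\lambda')\,\mathbb P(P^*=m)$.

We also have $1\le_{\rm lr}P^*$ and $1-\lambda'\ge(1-2\lambda')^2$. Induction over the probes therefore gives two facts, conditionally on the outcomes of the earlier probes:

1. A probe is idle with probability at least $(1-2\lambda')^2$.
2. Given that it is busy, $P\le_{\rm lr}P^*$.

In particular, the expected plain backlog is always at most $K_0=\mathbb EP^*+1$.

Remove the conditioning. Let $B$ be the expected number of busy probes, and $y'$ the expected number of these in which the relay transmits. Put $S'=\ell+z+qy'$. Summing the first fact over the listening probes and using (9) gives
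$$f\ell\ge q(f-v)(B-y'). \tag{19}$$

Every blocked busy probe, except possibly the last, is followed by one retry. So the expected number $n'$ of probes and retries is at least $S'+B-1$. The expected number of plain arrivals is $\lambda'n'$, and it lies between $B-1$ and $B+K_0$. Therefore
$$(1-\lambda')B\ge\lambda'S'-K_0-1,\qquad S'\le(1-\lambda')N+2. \tag{20}$$
From (19) and (20), for some constant $K_2$,
$$fz+vqy'=fS'-f\ell-(f-v)qy'\le fS'-(f-v)qB\le\hat e(\lambda')S'+K_2 .$$

Each remaining busy transmitting slot adds $vq$ to $U$ and $q$ to $S$. Since $v\le\hat e(\lambda')$, the first assertion follows. If $v=0$, these slots add nothing to $U$, and the second inequality of (20) gives the second assertion. ∎
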